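# When the Clusters of a Graph Cannot Be Heard: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahai, Speranzon and Banaszuk proposed to cluster a graph by running a wave through it and letting each node analyze the signal it receives. We determine, up to a constant factor, when any method of this kind can work. Consider a regular graph on $N$ nodes with two equal clusters of outer conductance $\varepsilon$ and inner conductance $\theta$. The wave algorithm labels most nodes correctly once $\theta\ge C\sqrt\varepsilon$. For $\theta=c\sqrt\varepsilon$ we construct graphs on which no rule based on listening is asymptotically better than guessing. This holds for any excitation, infinite listening time and exact arithmetic. These graphs also have companions of conductance at least $c\sqrt\varepsilon$ with the same eigenvalues, the same eigenvectors on 99% of the nodes and, up to relabeling, the same signals at any $c\log N$ nodes. Finally, we construct cospectral cubic graphs whose conductances differ by a factor $\Omega(\sqrt{N/\log N})$. No factor above $\sqrt{6N}$ is possible.

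*Keywords:* Spectral clustering, Wave equation, Cospectral graphs, Cheeger's inequality, Decentralized algorithms

## 1. Introduction

Many methods for finding communities in a large network share one design. A linear process, such as a diffusion or a consensus iteration, runs on the graph, and every node reads its cluster from the values it sees. No coordinator is needed, which makes the design attractive for sensor networks and multi-agent systems.

The wave equation algorithm of Sahai, Speranzon and Banaszuk [1] is a particularly informative instance. No mode of a wave decays, so a patient node learns its own component of every excited mode. In the spirit of Kac [2], this raises a basic question: which clusters can be heard at all?

### 1.1 Spectral clustering and the square root

Suppose that a fraction $\varepsilon$ of the edges at a cluster leave it, and that the conductance inside the cluster is $\theta$. Clusters are well defined as soon as $\varepsilon\ll\theta$. Spectral and random walk guarantees in terms of these parameters ask for much more, namely $\varepsilon\lesssim\theta^2$ [3,4]. The square comes from Cheeger's inequality.

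Between the two regimes, particular ways of rounding eigenvectors are known to fail [5,6]. However, a wave carries the entire spectrum, and higher eigenvalues improve Cheeger's inequality on many graphs [7]. One might therefore hope that better signal processing closes the gap.

### 1.2 Trapped waves

We prove that it does not. There are three results.

* **Nodes cannot hear which cluster they are in** (Theorem 4.2). At $\theta=c\sqrt\varepsilon$, listening gives a vanishing advantage over guessing. This remains true if the nodes afterwards communicate without restriction over a constant fraction of the diameter.
* **Nodes cannot hear whether the clusters exist** (Theorem 4.3). A graph of conductance at most $\varepsilon$ and one of conductance at least $c\sqrt\varepsilon$ can produce exactly the same measurements. By Cheeger's inequality, this gap is the largest possible up to a constant.
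* **The spectrum can hide a cut of two edges** (Theorem 5.1). A cubic graph that is nearly bisected by two edges can be cospectral with one in which every balanced cut has $\Omega(\sqrt{N/\log N})$ edges.

The first two results rest on one device. Our clusters are mirror images of each other, so every signal has an even and an odd part, and only the odd part distinguishes them. We build a link from a thick chain inside a cluster and a thin chain that crosses the cut. Their capacities differ by a factor of order $\varepsilon^{-1/2}$, yet the odd signals they transmit cancel exactly at every frequency. A network of such links is well connected inside each cluster, but odd waves cannot travel through it.

Section 2 fixes the model and reviews earlier work. Section 3 builds the link and the graphs, and Section 4 proves the limits on listening. Section 5 treats cubic graphs, and Section 6 concludes.

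## 2. From eigenvalues to echoes: Related work

The graphs in our theorems are simple, connected and $\Delta$-regular, with node set $V$ of size $N$. The Laplacian $L=I-A/\Delta$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The letters $c,C$ and all implied constants are positive and absolute. With $e(\cdot,\cdot)$ counting edges, put

$$
\phi_{\rm out}(S)=\frac{e(S,V\setminus S)}{\Delta|S|},\qquad 
\phi_{\rm in}(S)=\min_{R\subset S,\ 0<|R|\le |S|/2}\frac{e(R,S\setminus R)}{\Delta|R|},
$$

and $\phi(G)=\phi_{\rm in}(V)$. Cheeger's inequality [8] states that $\lambda_2/2\le\phi(G)\le\sqrt{2\lambda_2}$. Cospectral graphs therefore satisfy

$$
\phi(H)\le 2\sqrt{\phi(G)}. \tag{1}
$$

We call $G$ **$(\varepsilon,\theta)$-clustered** if $V$ splits into two sets of equal size, each with $\phi_{\rm out}\le\varepsilon$ and $\phi_{\rm in}\ge\theta$. Let $\chi\in\{\pm1\}^V$ describe the split. The *overlap* of a labeling $\hat\chi\in\{\pm1\}^V$ is $|\hat\chi^T\chi|/N$.

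The algorithm of [1] starts from a random $\mathbf u(-1)=\mathbf u(0)$ and iterates

$$
\mathbf u(t)=(2I-\gamma^2L)\,\mathbf u(t-1)-\mathbf u(t-2),\qquad 0<\gamma<\sqrt2. \tag{2}
$$

Each node then labels itself by the sign of the coefficient of the lowest nonzero frequency in its own signal.

We grant the nodes much more. The **echo** of node $x$ is the sequence of rows

$$
\big((L^t)_{xy}\big)_{y\in V},\qquad t=0,1,2,\dots
$$

It determines the signal at $x$, for all time, under any initial condition and any open-loop forcing. This is true for (2), for the heat equation, and for every other linear iteration whose coefficients are polynomials in $L$.

A **listening rule of radius $\rho$** computes $\hat\chi(x)$ as an arbitrary function of the echoes of the nodes within distance $\rho$ of $x$ and of a shared random seed. The rule may be tailored to the isomorphism class of the graph, so it may know the whole spectrum. The algorithm of [1] and the averaging dynamics of [9] are listening rules of radius zero.

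The positive side of the threshold is the standard structure argument for spectral clustering (see [3]), which we include for comparison.

**Proposition 2.1.** *Let $G$ be $(\varepsilon,\theta)$-clustered with $\theta^2>4\varepsilon$. With exact Fourier coefficients, the algorithm of [1] almost surely mislabels at most $4\varepsilon N/\theta^2$ nodes, up to a global sign.*

*Proof.* Replacing the cut edges by loops can only decrease the Laplacian. Cheeger's inequality in each half then gives $\lambda_3\ge\theta^2/2$. Since $\chi\perp\mathbf 1$ and $\chi^TL\chi\le2\varepsilon N$, the eigenvalue $\lambda_2$ is simple. Let $\mathbf v$ be its unit eigenvector and write $\chi=a\mathbf v+\mathbf w$ with $\mathbf w\perp\mathbf v$. Then $\|\mathbf w\|^2\le4\varepsilon N/\theta^2$, and $|\mathbf w_x|\ge1$ wherever $a\mathbf v_x\chi_x\le 0$.

Put $\cos\omega=1-\gamma^2\lambda_2/2$. The coefficient of $\cos((t+\frac12)\omega)$ in $\mathbf u_x(t)$ is $\mathbf v_x\,\mathbf v^T\mathbf u(0)/\cos(\omega/2)$. Almost surely, this is a fixed nonzero multiple of $\mathbf v_x$. ∎

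The earlier negative results that we know are of two kinds.

The first kind concerns particular algorithms. Guattery and Miller [5] gave graphs on which spectral partitioning finds poor cuts. The recent preprint [6] gives weighted graphs on which every threshold cut, in every eigenbasis, is worse than optimal by a polynomial factor. Such results leave open whether the same data could be processed in a better way.

The second kind shows that the spectrum does not determine the exact value of an expansion parameter. There are cospectral graphs with different expander coefficients [10], cospectral regular graphs with different connectivity [11], and cospectral regular graphs with different isoperimetric numbers [12]. The last family is built from a pair with values $1$ and $5/4$. We know of no earlier cospectral regular graphs that attain the order of (1) as $\phi(G)\to0$, and of no such result for the signals at the nodes.

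Several ingredients of our construction are borrowed. We use double covers as in Bilu and Linial [13], and we move sign changes away from the observer as in Cai, Fürer and Immerman [14]. Trapping by destructive interference is known as Aharonov–Bohm caging [15]. Networks whose response is more symmetric than their structure are called latently symmetric [16]. Proposition 3.1 is a discrete form of the halving identity for the cotangent, and Proposition 3.2 uses a discrete form of Krein's dual string [17]. The new step is an exact cancellation between two routes of very different capacity.

## 3. Construction of a mute link

A *signed graph* is a pair $(W^+,W^-)$ of symmetric nonnegative matrices. Its degrees are $d_i=\sum_j(W^+_{ij}+W^-_{ij})$, and $D=\operatorname{diag}(d_i)$. Its *double cover* has nodes $(i,a)$ with $a=\pm1$, and weight $W^{ab}_{ij}$ between $(i,a)$ and $(j,b)$. The two sheets $a=\pm1$ will be the clusters, so $W^-$ describes the cut.

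The weight matrix of the cover acts as $W^++W^-$ on functions that are even in $a$, and as $W^+-W^-$ on odd ones. We study odd functions through the positive definite form

$$
Q(h)=h^T\big((1+s)D-W^++W^-\big)h,\qquad s>0.
$$

A *loop* of weight $w$ adds $w$ to $W^+_{ii}$. A *leak* of weight $w$ adds $w/2$ to each of $W^+_{ii}$ and $W^-_{ii}$. The contributions to $Q$ are as follows.

| Element of weight $w$ | Contribution |
|---|---|
| positive edge $ij$ | $w[(h_i-h_j)^2+s(h_i^2+h_j^2)]$ |
| negative edge $ij$ | $w[(h_i+h_j)^2+s(h_i^2+h_j^2)]$ |
| loop at $i$ | $wsh_i^2$ |
| leak at $i$ | $w(1+s)h_i^2$ |

To *eliminate* nodes means to minimize $Q$ over their values, that is, to take a Schur complement. Fix a power of two $\ell\ge8$.

### 3.1 Leads and chains

Take a path of $k$ positive edges of unit weight, with end values $x$ and $y$. Eliminating its interior leaves a form $\alpha_k(x^2+y^2)-2\beta_kxy$, where $\alpha_k>0$ and $\beta_k$ depend on $s$.

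A *lead* of weight $w$ is a path of $\ell$ positive edges, each of weight $w$. A *dummy lead* of weight $w$ at a node consists of:

* a leak of weight $w/\ell$ at that node;
* for each $k=1,2,4,\dots,\ell/2$, a pendant path of $k$ positive edges, each of weight $wk/\ell$.

**Proposition 3.1.** *A dummy lead of weight $w$ adds $w$ to the degree of its node. After its paths are eliminated, it contributes $w\alpha_\ell x^2$ to $Q$, where $x$ is the value at the node.*

*Proof.* The added degree is $(w/\ell)(1+1+2+\dots+\ell/2)=w$. A pendant path of length $k$ and unit weight contributes $\eta_kx^2$, where $\eta_k=\alpha_k-\beta_k^2/\alpha_k$. Joining two paths of length $k$ and eliminating the midpoint gives

$$
\alpha_{2k}=\alpha_k-\frac{\beta_k^2}{2\alpha_k}=\frac{\alpha_k+\eta_k}{2}.
$$

Thus $2k\alpha_{2k}=k\alpha_k+k\eta_k$. Since $\alpha_1=1+s$, summing over $k=1,2,4,\dots,\ell/2$ gives $\ell\alpha_\ell=(1+s)+\sum_kk\eta_k$. ∎

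A dummy lead therefore imitates a lead whose far end is held at zero, while adding only $w/(2\ell)$ to the cut.

Next we define two chains. The *thick chain* has nodes $0,\dots,\ell$, and the *thin chain* has nodes $1,\dots,\ell+1$. Their symmetric stiffness matrices $K_j$ and mass matrices $M_j$ are given by

$$
\begin{aligned}
h^TK_1h&=\ell\sum_{x=1}^{\ell}(h_{x-1}-h_x)^2+h_\ell^2, & M_1&=\operatorname{diag}(\ell,1,\dots,1,\ell),\\
h^TK_2h&=h_1^2+\ell\sum_{y=1}^{\ell-1}(h_y-h_{y+1})^2+(h_\ell-h_{\ell+1})^2,\quad & M_2&=\operatorname{diag}(1,\dots,1,\ell).
\end{aligned}
$$

Let $f_1(x)=1-x/\ell$ and $f_2=(1,\dots,1,0)^T$. Let $g_j$ be the indicator vector of the last node of chain $j$.

**Proposition 3.2.** *For every $z>0$, the number $\Gamma_j(z)=g_j^TM_j(K_j+zM_j)^{-1}M_jf_j$ is the same for $j=1$ and $j=2$.*

*Proof.* For $h$ on the thick chain, put $(\partial h)_y=h_{y-1}-h_y$ for $1\le y\le\ell+1$, with $h_{\ell+1}=0$. Then

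$$
K_1=\ell\,\partial^TM_2^{-1}\partial,\qquad K_2=\ell\,\partial M_1^{-1}\partial^T.
$$

Hence $J=\ell M_2^{-1}\partial$ satisfies $M_2^{-1}K_2J=JM_1^{-1}K_1$. Directly from the definitions, $Jf_1=f_2$ and $g_2^TM_2J=g_1^TM_1$. Therefore

$$
\Gamma_2(z)=g_2^TM_2(M_2^{-1}K_2+z)^{-1}Jf_1=g_1^TM_1(M_1^{-1}K_1+z)^{-1}f_1=\Gamma_1(z).\qquad∎
$$

### 3.2 The link

The *link* with tail $u$ and head $v$ is the following signed graph. We write $\mu_x\in\{1,\ell\}$ for the entry of $M_j$ at a node $x$ of chain $j$.

1. Join consecutive nodes of the thick chain by positive edges of weight $\ell$. Put a leak of weight $1$ at its node $\ell$.
2. Join consecutive nodes among $1,\dots,\ell$ of the thin chain by positive edges of weight $\ell$. Join its nodes $\ell$ and $\ell+1$ by a **negative** edge of weight $1$. Put a leak of weight $1$ at its node $1$.
3. Add loops so that every chain node $x$ has degree $2\ell\mu_x$.
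4. Give each node $x$ of chain $j$ a lead of weight $\mu_xf_j(x)$ to $u$, a lead of weight $\mu_xg_j(x)$ to $v$, and a dummy lead of weight $\mu_x(1-f_j(x)-g_j(x))$. Omit anything of weight zero.

A chain node now has degree $(2\ell+1)\mu_x$. The nodes on its leads and pendant paths, other than $u$ and $v$, have total degree at most $2\ell\mu_x$. Since $\sum_x\mu_x<5\ell$, and the leaks of the dummy leads have total weight less than $1/2$,

$$
\sum_{i\ne u,v}d_i\le10\ell(2\ell+1),\qquad \sum_{i,j}W^-_{ij}<4. \tag{3}
$$

On the other hand, the thick chain and the leads at its two ends form a path from $u$ to $v$ whose edges are all positive and of weight $\ell$.

**Proposition 3.3 (The link is mute).** *For every $s>0$, eliminating all nodes of the link except $u$ and $v$ leaves a form with no term $h_uh_v$.*

*Proof.* Change the sign of the variable at the last node of the thin chain. This turns the negative edge into the last term of $K_2$ and replaces $g_2$ by $-g_2$. It leaves $f_2$ unchanged.

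Now eliminate the leads and pendant paths. By Proposition 3.1, node $x$ receives the diagonal term $\mu_x\alpha_\ell h_x^2$, however its weight is divided between leads and dummy leads. Up to multiples of $h_u^2$ and $h_v^2$, chain $j$ therefore contributes

$$
h^T(K_j+zM_j)h-2\beta_\ell\,h^TM_j(f_jh_u\pm g_jh_v),\qquad z=2\ell s+\alpha_\ell,
$$

with the sign $+$ for $j=1$ and $-$ for $j=2$. After both chains are eliminated, the coefficient of $h_uh_v$ is $-2\beta_\ell^2(\Gamma_1(z)-\Gamma_2(z))$. It vanishes by Proposition 3.2. ∎

### 3.3 From links to regular graphs

We use two published results.

* For infinitely many $n$ there is a $6$-regular graph $B$ on $n$ nodes with girth at least $\frac23\log_5n$ and second adjacency eigenvalue at most $2\sqrt5$ [18].
* Every $6$-regular graph has an edge signing $\sigma^*$ whose signed adjacency matrix has all eigenvalues at most $2\sqrt5$ [19, Theorem 5.3].

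The spectrum of a double cover is the union of the unsigned and signed spectra. Thus the double cover $B^*$ of $B$ defined by $\sigma^*$ also has second eigenvalue at most $2\sqrt5$.

Orient $B$ along an Euler tour and replace each arc by a link. Call the nodes of $B$ *hubs*. The links give each hub degree less than $15\ell$. Add a loop to raise this degree to $\kappa\ell(2\ell+1)$, where $\kappa=3000$. There are three links per hub, so by (3) the hubs carry more than 99% of the total degree.

We now remove the weights. Put

$$
\Delta=2\kappa\ell^3(2\ell+1),\qquad q=\frac{\Delta^3}{16\ell}.
$$

All weights are multiples of $1/(2\ell^2)$. At the nodes of leads and pendant paths, the nonzero ratios $W^+_{ij}/d_i$ equal $1/2$ or $1$. It follows that every $\Delta W^\pm_{ij}/d_i$ is an integer and every $qd_i$ is a multiple of $2\Delta$.

Replace node $i$ by a *cell* of $qd_i$ nodes. For each sign, join cells $i\neq j$ by a simple biregular graph in which each node of cell $i$ has $\Delta W^\pm_{ij}/d_i$ neighbors. For $i=j$, use a simple regular graph of that degree inside the cell. These graphs exist because the edge counts on the two sides agree and the cells have even size greater than $\Delta$.

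We prescribe the choice in only one place. Each link has two leads to its head, both of weight $\ell$, and their cells have size $(\Delta/2)^3$. On each of these leads, let $C_0,\dots,C_3$ be the first four cells after the head cell. Identify each of them with $\{1,\dots,\Delta/2\}^3$. Join a node of $C_{j-1}$ to a node of $C_j$ when they agree outside coordinate $j$. We call these four cells a *filter*.

Let $Z$ be the resulting signed graph. Given $\sigma\in\{\pm1\}^{E(B)}$, obtain $Z_\sigma$ by multiplying by $\sigma_e$ the signs of all edges between link $e$ and its head cell. Let $X_\sigma$ be the double cover of $Z_\sigma$. The graphs $X_\sigma$ are simple and $\Delta$-regular, and they share a node set of size $N=\Theta(\ell^{13}n)$.

The *anchor* $p(x)\in V(B)$ of a node is $u$ if the node lies over the hub $u$ or over the interior of a link with tail $u$. Every anchor has $N/n$ nodes. For $\tau\in\{\pm1\}^{V(B)}$, put $(\delta\tau)_{uv}=\tau_u\tau_v$. Only the edges between a link and its head cell join different anchors. Hence

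$$
(i,a)\mapsto(i,a\,\tau_{p(i)})\quad\text{is an isomorphism }X_\sigma\to X_{\sigma\cdot\delta\tau}. \tag{4}
$$

Let $F(x)$ be the set of at most $36$ edges of $B$ that meet $p(x)$ or one of its neighbors. Let $U$ be the set of nodes over hubs, so that $|U|\ge0.99N$.

**Proposition 3.4 (Trapping).** *The echo of $x$ in $X_\sigma$ depends only on the restriction of $\sigma$ to $F(x)$. For $x,y\in U$, the entries $(L^t)_{xy}$ do not depend on $\sigma$ at all.*

*Proof.* Let $A_\sigma$ and $A_0$ be the signed and unsigned adjacency matrices of $Z_\sigma$. The number of walks of length $t$ from $(i,a)$ to $(j,b)$ in $X_\sigma$ is $\frac12(A_0^t+abA_\sigma^t)_{ij}$, and $A_0$ does not depend on $\sigma$. Put $P=(1+s)\Delta I-A_\sigma$. By expansion in powers of $1/(1+s)$, it suffices to prove the corresponding statements for $P^{-1}$.

Let $\Sigma$ be the Schur complement of $P$ onto the hub cells. We claim that its blocks between different hubs vanish. The block of a link $e$ is proportional to $\sigma_e$, so we may take $\sigma_e=1$. Prescribe arbitrary values on the head cell and zero on the tail cell, and solve $Ph=0$ in the interior of the link. We must show that $h$ sums to zero over the neighbors in this link of each tail node.

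Let $\mathcal F$ be the space of functions on the interior of the link that are independent of the first $j$ coordinates on each filter cell $C_j$, and constant on all other cells. The interior adjacency matrix preserves $\mathcal F$. Inside a filter, this holds because the step between $C_{j-1}$ and $C_j$ sums over coordinate $j$. Elsewhere it holds by biregularity. The source term from the head is supported on the two cells $C_0$, so it lies in $\mathcal F$. The Neumann series then gives $h\in\mathcal F$.

The sum in question is therefore the same at every tail node. By biregularity, the cell averages of $h$ solve the same boundary problem on the weighted link. Proposition 3.3 shows that the sum is zero on average, which proves the claim.

The diagonal blocks of $\Sigma$ contain each $\sigma_e$ an even number of times, so $\Sigma$ is independent of $\sigma$. Use the indices $1$ for link interiors and $2$ for hub cells. Block inversion gives

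$$
P^{-1}=\begin{pmatrix}P_{11}^{-1}&0\\0&0\end{pmatrix}+\Psi\Sigma^{-1}\Psi^T,\qquad 
\Psi=\begin{pmatrix}-P_{11}^{-1}P_{12}\\ I\end{pmatrix}.
$$

The matrix $P_{11}$ has one block per link and is independent of $\sigma$. Row $i$ of $\Psi$ is supported on the cells of $p(i)$ and at most one neighboring hub. The columns of $\Psi$ belonging to a hub depend only on the signs of the edges at that hub. Since $\Sigma^{-1}$ is block diagonal, the first statement follows. The hub block of $P^{-1}$ is $\Sigma^{-1}$, which gives the second. ∎

**Remark 3.5.** The same formula shows that an odd wave started at one hub never reaches another hub. Even waves travel freely, but they are identical on the two sheets.

## 4. Performance analysis of listening rules

Let $G=X_{\mathbf 1}$ be the graph with all $\sigma_e=1$, and let $H=X_{\sigma^*}$. We first show that the links, although mute, connect these graphs well.

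**Proposition 4.1.** *Each sheet of $G$ has $\phi_{\rm out}\le\ell^{-2}$ and $\phi_{\rm in}\ge c/\ell$. Moreover, $\phi(H)\ge c/\ell$.*

*Proof.* By (3), at most $12nq\Delta$ edges join the sheets of $G$. Each sheet has at least $2\kappa\ell^2nq$ nodes. This gives the bound on $\phi_{\rm out}$.

For the other bounds, keep only the edges that come from positive edges of $Z$. A sheet of $G$ is then a network of hub cells and links arranged along $B'=B$. The whole of $H$ is such a network arranged along $B'=B^*$. We treat both cases together.

Let $S$ be a set of at most half of the nodes of this network, with indicator $\psi$. Let $q\Delta b_e$ be the number of edges of link $e$ cut by $S$, and put $b=\sum_eb_e$. Let $\bar\psi_u$ be the mean of $\psi$ on hub cell $u$.

Consider a random walk that starts uniformly in a cell and follows a prescribed sequence of cells. By biregularity, a step from cell $i$ to cell $j$ uses a uniformly random one of the $q\Delta W^+_{ij}$ edges between them. In particular, the walk ends uniformly in its last cell. We apply this three times.

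*Between hubs.* For a link $e=(u,v)$, follow the path of weight $\ell$ through the thick chain. The expected number of cut edges on this walk is at most $b_e/\ell$, so $|\bar\psi_u-\bar\psi_v|\le b_e/\ell$. The eigenvalue bound gives $B'$ edge expansion at least $(6-2\sqrt5)/2>3/4$. Let $m$ be a median of the $\bar\psi_u$. Applying the expansion to level sets gives

$$
\sum_u|\bar\psi_u-m|\le\frac{4b}{3\ell}. \tag{5}
$$

*Inside a hub.* Choose a link $e$ with head $u$. Walk from cell $u$ through a filter to $C_3$ and back. The position in $C_3$ is uniform and independent of the start, and hence so is the endpoint. The mean $\nu_u$ of $|\psi-\bar\psi_u|$ on cell $u$ is therefore at most $2b_e/\ell$. This gives

$$
\sum_u\nu_u\le\frac{2b}{\ell}. \tag{6}
$$

*From links to hubs.* Route each cell of a lead or pendant path to its chain node. From a node of the thick chain, continue along the chain to node $\ell$ and then along its lead to the head. From a node of the thin chain, continue along its own lead to a hub.

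Give cell $i$ the load $d_i$. The cells of a lead or pendant path of weight $w$ have total load at most $2\ell w$. A chain node $x$ thus collects load $O(\ell\mu_x)$. The thick chain carries total load $O(\ell^2)$ on edges of weight $\ell$. Each node of the thin chain sends load $O(\ell\mu_x)$ along a lead of weight $\mu_x$. Every edge of the weighted link therefore carries $O(\ell)$ times its weight. Every hub receives load $O(\ell^2)$, including its own.

By the triangle inequality, (5) and (6),

$$
|S|\le\sum_x|\psi(x)-m|\le O(q\ell b)+O(q\ell^2)\sum_u\big(\nu_u+|\bar\psi_u-m|\big)=O(q\ell b).
$$

Since $S$ cuts at least $q\Delta b$ edges, the proposition follows. ∎

Given $\varepsilon\in(0,1)$, let $\ell$ be the least power of two that is at least $\max(8,\varepsilon^{-1/2})$. Take $n$ large, and in particular large enough that $N\le n^2$.

**Theorem 4.2 (The clusters cannot be recovered).** *For every $\varepsilon\in(0,1)$ there is a degree $\Delta=O(\varepsilon^{-2})$ with the following property. For infinitely many $N$ there is a simple $\Delta$-regular $(\varepsilon,c\sqrt\varepsilon)$-clustered graph $G$ on $N$ nodes such that every listening rule of radius*

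$$
\rho\le c\,\varepsilon^{-1/2}\log N
$$

*has expected overlap at most $N^{-1/8}$ on some relabeling of $G$.*

*Proof.* The graph $G$ is clustered as claimed by Proposition 4.1. Choose $\tau\in\{\pm1\}^{V(B)}$ uniformly and run the rule on $X_{\delta\tau}$. By (4), this is a relabeling of $G$ with cluster vector $\chi(i,a)=a\tau_{p(i)}$. Fix the random seed of the rule.

Cells of different hubs are at distance at least $\ell$. The nodes within distance $\rho$ of $x$ therefore have anchors within distance $\rho/\ell+2$ of $p(x)$. By Proposition 3.4, $\hat\chi(x)$ depends only on the values of $\delta\tau$ on edges inside the ball of radius $r=\rho/\ell+4$ around $p(x)$.

Suppose that the balls around $p(x)$ and $p(y)$ are disjoint. Negating $\tau$ on the first ball leaves $\delta\tau$ unchanged inside both balls. It thus preserves $\hat\chi(x)\hat\chi(y)$ and negates $\chi(x)\chi(y)$. Hence

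$$
\mathbb E\big[\hat\chi(x)\chi(x)\,\hat\chi(y)\chi(y)\big]=0.
$$

The balls intersect for at most a fraction $7^{2r}/n$ of all pairs $(x,y)$. For small $c$ and large $n$, we obtain

$$
\mathbb E\big[(\hat\chi^T\chi/N)^2\big]\le7^{2r}/n\le n^{-1/2}\le N^{-1/4}.
$$

The Cauchy–Schwarz inequality bounds the mean overlap by $N^{-1/8}$. Averaging over the seed, some $\tau$ satisfies the same bound. ∎

Proposition 2.1 and Theorem 4.2 place the threshold for hearing two equal clusters at $\theta\asymp\sqrt\varepsilon$. The next theorem shows that, below the threshold, even the existence of the clusters can be inaudible.

**Theorem 4.3 (The clusters cannot be detected).** *For the graph $G$ of Theorem 4.2, which has $\phi(G)\le\varepsilon$, there is a simple $\Delta$-regular graph $H$ on the same nodes with the following properties.*

1. *$\phi(H)\ge c\sqrt\varepsilon$.*
2. *For every set $R$ of at most $c\log N$ nodes, some relabeling of $H$ gives every node of $R$ exactly the echo it has in $G$. The same holds with $G$ and $H$ exchanged.*
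3. *$(L_G^t)_{xx}=(L_H^t)_{xx}$ for all $x$ and $t$. In particular, $G$ and $H$ are cospectral.*
4. *There is a set $U$ of at least $0.99N$ nodes such that every orthonormal eigenbasis of $G$ agrees on $U$, eigenvalue by eigenvalue, with an orthonormal eigenbasis of $H$.*

*Proof.* Take $H=X_{\sigma^*}$. Part 1 follows from Proposition 4.1.

For part 2, the set $F=\bigcup_{x\in R}F(x)$ has at most $36|R|$ edges. For small $c$ this is less than the girth of $B$, so $F$ is a forest. We can therefore choose $\tau$ with $\delta\tau=\sigma^*$ on $F$. By Proposition 3.4, the echoes at $R$ agree in $G$ and $X_{\sigma^*\cdot\delta\tau}$. They also agree in $H$ and $X_{\delta\tau}$. Now apply (4).

For part 3, take $R=\{x\}$. The map (4) either fixes $x$ or sends it to its twin in the other sheet. Exchanging the sheets is an automorphism of every $X_\sigma$, so the diagonal entries agree. Summing over $x$ gives equal traces of all powers, and hence equal spectra.

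For part 4, fix an eigenvalue. Let the columns of $\Phi_G$ and $\Phi_H$ be orthonormal bases of its eigenspaces, which have equal dimension. The two spectral projectors are given by the same polynomial in the respective Laplacians. By Proposition 3.4, their $U\times U$ blocks agree. The rows of $\Phi_G$ and $\Phi_H$ indexed by $U$ thus have the same Gram matrix. Hence there is an orthogonal matrix $O$ such that $\Phi_HO$ and $\Phi_G$ agree on these rows. ∎

**Remark 4.4.** The gap in Theorem 4.3 is optimal up to a constant, by (1). So is the radius in Theorem 4.2. Balls inside a cluster grow by a factor $1+c\sqrt\varepsilon$ per step until they fill half of it. The diameter of $G$ is therefore $O(\varepsilon^{-1/2}\log N)$, and a rule of that radius sees the whole graph.

**Remark 4.5.** Suppose that the initial values in (2) are independent standard Gaussians. The joint law of the signals on $U$ is then determined by the $U\times U$ blocks of the powers of $L$, so it is the same in every $X_\sigma$. In this setting, 99% of the nodes may pool their entire recordings and still learn nothing about $\sigma$.

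**Remark 4.6.** Some restriction on pooling is necessary, since the eigenvalues and the complete eigenvectors determine the graph. The theorems also make no claim about nonlinear protocols that run for longer than the stated radius. These include feedback in which nodes use the wave to exchange messages.

## 5. Cubic graphs with a hidden cut

The degree in Section 4 grows as $\varepsilon\to0$. If only the eigenvalues are compared, as in Kac's question, the duality behind Proposition 3.2 gives cubic examples of nearly optimal size.

**Theorem 5.1.** *For infinitely many $N$ there are connected, simple, cospectral cubic graphs $G$ and $H$ on $N$ nodes with the following properties. Deleting two edges splits $G$ into two parts of size $(\frac12+o(1))N$, while $\phi(H)\ge c/\sqrt{N\log N}$. In particular,*

$$
\phi(H)/\phi(G)\ge c\sqrt{N/\log N}.
$$

*For any connected cospectral cubic graphs on $N$ nodes, this ratio is at most $\sqrt{6N}$.*

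*Proof.* The last statement follows from (1) and $\phi(G)\ge2/(3N)$.

*Profiles.* Let $k$ be large and put $T=8k2^k$. We use height sequences $(h_j)$ indexed by $\mathbb Z_T$. By default, $h_j$ is the element of $\{k,k+1\}$ that has the parity of $j$. We modify this in two ways:

* a *dip* at an even position $p$ sets $h_j=|j-p|$ for $|j-p|\le k$;
* a *bump* at an odd position $p$ sets $h_j=2k+1-|j-p|$ for $|j-p|\le k$.

Consecutive heights always differ by one. Let $h$ have bumps at $1$ and $T/2+1$, and dips at $T/4$ and $T/4+40k$. The reflected sequence $h'_j=2k+1-h_{j+1}$ has dips at $0$ and $T/2$, and two bumps at distance $40k$ from each other.

*Graphs.* A sequence defines a graph whose edges of level $j$ are the binary words of length $h_j$. The layer $V_j$ of nodes between levels $j$ and $j+1$ consists of the words of length $\min(h_j,h_{j+1})$.

* If the height rises, node $x$ meets edge $x$ of level $j$ and edges $x0,x1$ of level $j+1$.
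* If the height falls, node $x$ meets edges $0x,1x$ of level $j$ and edge $x$ of level $j+1$.

This graph is cubic. Parallel edges could arise only at a local maximum of height one, and there is none. Let $H$ come from $h$ and $G$ from $h'$. Both have $N=T2^k+O(4^k)$ nodes, so $T=\Theta(\sqrt{N\log N})$. Levels $0$ and $T/2$ of $G$ contain one edge each, and these two edges form the required cut.

*Functions that are constant on layers.* On this invariant subspace, $A/3$ is a walk on $\mathbb Z_T$. It moves forward from $j$ with probability $r_j\in\{\frac13,\frac23\}$ and backward with probability $s_j=1-r_j$. Up to a shift, passing from $h$ to $h'$ exchanges $r$ and $s$.

Let $Y$ be the $T\times T$ matrix with $Y_{jj}=\sqrt{r_j}$, $Y_{j,j+1}=\sqrt{s_{j+1}}$ and no other nonzero entries. The symmetrized walk matrix is $Y^TY-I$, which has the spectrum of $YY^T-I$. The latter matrix has diagonal entries $r_j-r_{j+1}$ and off-diagonal entries $\sqrt{r_{j+1}s_{j+1}}$.

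Exchanging $r$ and $s$ negates the diagonal entries and preserves the others. Conjugation by $\operatorname{diag}((-1)^j)$ then negates the others. The exchange thus negates the spectrum. Since the walk is bipartite, its spectrum is symmetric about zero and is therefore unchanged.

*The remaining functions.* We decompose these as for de Bruijn graphs [20]. Moving forward, each rise appends a new letter and each fall deletes the oldest one. A letter is deleted within $2k+1$ falls. On any stretch, the rises outnumber the falls by at most $2k+1$, so a letter lives for at most $6k+3$ steps.

The functions of mean zero on $V_j$ have an orthogonal basis consisting of the parities of nonempty sets of its letters. The adjacency matrix maps such a parity to a multiple of the same parity on each adjacent layer that contains all its letters. On an adjacent layer that lacks one of the letters, it gives zero.

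This part of the matrix therefore splits into weighted paths of length at most $6k+3$. The paths starting in a given layer, with their weights, are determined by a window of $10k$ consecutive heights.

Each of $h$ and $h'$ has two dips and two bumps, and no window meets more than one of these. Each also has $T/2$ windows starting at either parity. The two sequences thus have the same multiset of windows. Hence $G$ and $H$ are cospectral.

*The conductance of $H$.* From each node, start a random walk that moves forward for $7k$ steps. All its letters have then been replaced, so its position is uniform in its layer and independent of the starting node.

Let $I=[T/4-k,\ T/4+41k]$, an interval of levels containing both dips. Continue each walk in one direction to $V_{3T/4}$, avoiding the levels in $I$ if either direction allows it. Each walk crosses a level at most twice, and the walks from any one layer load the edges of a level equally.

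A level in $I$ is crossed only by walks that start within $O(k)$ layers of $I$. There are $O(k2^k)=O(T)$ such walks. Every other level has at least $2^k$ edges and is crossed at most $2N=O(T2^k)$ times. Thus each edge is crossed $O(T)$ times in expectation.

Let $S$ be a set of at most $N/2$ nodes, with indicator $\psi$, and let $m$ be the mean of $\psi$ on $V_{3T/4}$. The walk from $x$ crosses the cut with probability at least $|\psi(x)-m|$. Therefore

$$
|S|\le\sum_x|\psi(x)-m|\le O(T)\,e(S,V\setminus S),
$$

and $\phi(H)\ge c/T$. In particular $H$ is connected, and so is its cospectral mate $G$. ∎

## 6. Conclusions

Two equal clusters can always be heard when their inner conductance exceeds a large multiple of the square root of their outer conductance. Below a small multiple, both their membership and their existence can be inaudible. Up to this constant, the sign rule of [1] therefore succeeds on as wide a range of conductances as any listening rule can. The loss in Cheeger's inequality persists when one knows every eigenvalue and almost all entries of every eigenvector.

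Three questions remain open: the exact constant in the threshold, whether Theorems 4.2 and 4.3 hold with a degree independent of $\varepsilon$, and whether the logarithm in Theorem 5.1 is necessary.
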